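# Limit laws for budgeted parallel search on conditional Galton–Watson trees with growing budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In budgeted search a worker explores at most $b$ nodes of a tree and hands the remaining subtrees back to a master. Avis and Devroye proved a law of large numbers for the number $R_n$ of jobs this creates on a critical Galton–Watson tree with $n$ nodes, for a fixed budget and finite offspring variance. We let the budget $b\le n$ depend on $n$, and allow any critical offspring law attracted to a stable law of index in $(1,2]$. Their law then holds if and only if $b=o(n)$. We prove sub-Gaussian tail bounds that are uniform in $b$, a central limit theorem for $2\le b=o(n)$, and an explicit non-normal limit when $b/n$ converges in $(0,1)$. If the offspring variance $\sigma^2$ is finite, $b\to\infty$ and $b=o(n)$, the variance of $R_n$ is asymptotic to $(\pi/12-\pi^2/64)\sigma^2n$. We also extend the law of large numbers to adaptively chosen budgets with a ceiling that is $o(n)$.

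## 1 Introduction

Many enumeration programs traverse a very large tree whose shape is not known in advance. Disjoint subtrees can be given to different processors, but their sizes vary so much that the work must be redistributed during the run. Avis and Jordan (2018, 2021) do this by *budgeting*: a worker stops after $b$ nodes and reports the subtrees it has not entered, and these become new jobs. Every job has a restart cost, so the number of jobs measures the overhead of the method.

Avis and Devroye (2020) studied this number, $R_n$, on a critical Galton–Watson tree conditioned to have $n$ nodes. For fixed $b$ and offspring variance $0<\sigma^2<\infty$, they showed that $R_n/n\to1/\mu_b$ in probability, where $\mu_b$ is the mean size of a job in the unconditional tree. They also showed that $\mu_b\sim\sqrt{8b/(\pi\sigma^2)}$ as $b\to\infty$. We know of no later improvement. Their theorem does not say how large the budget may be relative to the tree, or how far $R_n$ may be from $n/\mu_b$. Nor does it cover heavy-tailed degrees, or budgets that change during the run, as they do in the software of Avis and Jordan.

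The closest general results on fluctuations are the central limit theorems of Janson (2016) and of Ralaivaosaona, Šileikis and Wagner (2020) for additive functionals with local or almost local tolls. These assume finite variance and a functional that does not change with $n$. Thévenin (2020) treats degree counts for stable offspring laws. With a growing budget, $R_n$ falls outside these results: whether a node starts a job depends on where earlier jobs stopped, and the range of this dependence grows with $b$.

This paper answers the questions above for critical offspring laws attracted to a stable law of index in $(1,2]$. The main observation is that searches started at different places fall into step after about $b$ nodes. This lets us cut the search into pieces and treat each piece as a renewal process.

Section 2 describes the search, and Section 3 states the results. Section 4 develops the random walk estimates. Sections 5 and 6 prove the two theorems, and Section 7 discusses their consequences.

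## 2 Budgeted search and restarts

To *expand* a node is to generate its children. A master keeps a list of nodes, initially containing only the root. A *job* takes a node $v$ from the list and expands nodes of the subtree of $v$ in depth first order. It stops when it has expanded $b$ nodes or exhausted the subtree. All nodes that it generated but did not expand are put on the list. The search ends when every node has been expanded. This is the procedure analyzed by Avis and Devroye. We write $R_n$ for the number of jobs, including the first, on a tree with $n$ nodes.

For example, suppose the root has children $u$ and $v$, the node $u$ has children $x$ and $y$, and there are no other nodes. With $b=2$, the first job expands the root and $u$, and returns $x$, $y$ and $v$. Thus $R_5=4$. In general $R_n=n$ if $b=1$ and $R_n=1$ if $b\ge n$, so we only consider $b\le n$.

We also consider *adaptive rules with ceiling $B$*. Number the jobs in the order in which they are dispatched. The start node of job $i$ and its budget $b_i\in\{1,\dots,B\}$ may depend on $n$, on the parts of the tree explored by jobs $1,\dots,i-1$, and on randomness independent of the tree. This allows any number of workers, and it allows the master to react to the length of the list.

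## 3 The probabilistic model and the main results

Throughout, the offspring variable $\xi$ is critical: $\mathbf E\xi=1$ and $\mathbf P\{\xi=1\}<1$. Its variance is $\sigma^2\in(0,\infty]$, and its span is $d=\gcd\{i>0:\mathbf P\{\xi=i\}>0\}$. Let $N$ be the size of the Galton–Watson tree. The search is run on this tree conditioned on $N=n$. We only use those $n$ for which $\mathbf P\{N=n\}>0$. They satisfy $n\equiv1\pmod d$ and include all large such integers. Put
$$
\mu_b=\mathbf E\min(N,b),\qquad \nu_b=\operatorname{Var}\min(N,b).
$$

**Condition A.** $\xi$ is in the domain of attraction of a stable law of index $\alpha\in(1,2]$.

Under Condition A, the increasing convex function $\psi(\lambda)=\log\mathbf Ee^{-\lambda(\xi-1)}$, $\lambda\ge0$, is regularly varying at $0$ with index $\alpha$ (Bingham, Goldie and Teugels, 1987, Sections 8.1 and 8.3). Define $a_n$ by
$$
n\,\psi(1/a_n)=1/\alpha. \tag{1}
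$$
This sequence is increasing and regularly varying with index $1/\alpha$. Let $Y$ be the stable variable with $\mathbf Ee^{-\theta Y}=e^{\theta^\alpha/\alpha}$ for $\theta\ge0$. Its density $g$ is bounded, uniformly continuous and positive on $\mathbb R$, and we write $g_0=g(0)$. If $\sigma^2<\infty$, then Condition A holds with $\alpha=2$, $a_n\sim\sigma\sqrt n$, and $Y$ is standard normal.

**Theorem 1.** *Assume Condition A, and let $1\le b=b(n)\le n$.*

*(i) There are constants $C,c>0$, depending only on $\xi$, such that for all $n$, $b$ and $x\ge0$,*
$$
\mathbf P\left\{\Big|R_n-\frac n{\mu_b}\Big|\ge x\,a_b\sqrt{n/b}\right\}\le Ce^{-cx^2}.
$$

*(ii) If $2\le b=o(n)$, then $(R_n-n/\mu_b)/v_n$ converges to a standard normal variable, in distribution and with all moments, where*
$$
v_n^2=\frac{n}{\mu_b^3}\left(\nu_b-\frac{n\,(b-\mu_b)^2}{a_n^2\,\mu_b}\right). \tag{2}
$$
*Moreover, $v_n$ is of exact order $a_b\sqrt{n/b}$.*

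*(iii) If $b/n\to\beta\in(0,1)$, then $R_n/a_n$ converges in distribution to a positive, non-constant variable $Z_\beta$, whose law is given by (4) below.*

*(iv) $\mu_bR_n/n\to1$ in probability if and only if $b=o(n)$.*

Under the hypotheses of Avis and Devroye, the theorem takes a simple form.

**Corollary.** *Let $\sigma^2<\infty$. Then $\mathbf P\{|R_n-n/\mu_b|\ge x\sqrt n\}\le Ce^{-cx^2}$ for all $b\le n$ and $x\geq 0$. If $b\to\infty$ and $b=o(n)$, then, in distribution and with all moments,*
$$
\frac{R_n-n/\mu_b}{\sigma\sqrt n}\to\mathcal N\Big(0,\ \frac\pi{12}-\frac{\pi^2}{64}\Big).
$$

To describe $Z_\beta$, let $M,M_1,M_2,\dots$ be i.i.d. with
$$
\mathbf Ee^{-\theta M}=\frac1\alpha\int_1^\infty e^{-(u-1)\theta^\alpha/\alpha}\,u^{-1-1/\alpha}\,du, \tag{3}
$$
and put $W_k=\beta^{1/\alpha}(M_1+\dots+M_k)$. Let $\Pi$ be the measure $g_0u^{-1-1/\alpha}\,du$ on $(\beta,\infty)$. Its mass is $\omega=\alpha g_0\beta^{-1/\alpha}$. For $x>0$ and $t>0$ set
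$$
f_x(t)=x\,t^{-1-1/\alpha}g(-xt^{-1/\alpha}),\qquad
h_x(t)=\sum_{i\ge0}\frac{(-x)^i}{i!}\,(\Pi^{*i}*f_x)(t),
$$
with both functions zero for $t\le0$. The sum has finitely many nonzero terms. Then
$$
\mathbf E\,\phi(Z_\beta)=\frac1{g_0}\sum_{1\le k<1/\beta}\frac{\omega^k}{k!}\,
\mathbf E\left\{\phi(W_k)\,W_k^{k-1}\,h_{W_k}(1-k\beta)\right\}. \tag{4}
$$
For $\alpha=2$, $M$ has the Rayleigh density $ye^{-y^2/2}$. If also $\beta\ge1/2$, then $Z_\beta$ is distributed as $\sqrt{\beta(1-\beta)}$ times the length of a standard normal vector in $\mathbb R^3$.

For an adaptive rule, the counterpart of $\mu_bR_n$ is $\Lambda_n=\sum_{i\le R_n}\mu_{b_i}$.

**Theorem 2.** *The following bounds hold uniformly over adaptive rules with ceiling $B$.*

*(i) For any critical $\xi$, any fixed $B$ and any $0<\epsilon<1$,*
$$
\mathbf P\{|\Lambda_n-n|\ge\epsilon n\}\le\exp\big(-\epsilon^2n/(4B)+o(n)\big).
$$

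*(ii) Under Condition A there is a constant $C$, depending only on $\xi$, such that for all $B\le n$,*
$$
\mathbf P\left\{|\Lambda_n-n|>C\sqrt{nB\log(n/B)}\right\}\le CB/n.
$$

Part (i) shows that the limit $R_n/n\to1/\mu_b$ for fixed $b$ needs no variance assumption. Part (ii) gives $\Lambda_n/n\to1$ in probability whenever $B=o(n)$. By Theorem 1(iv), this range cannot be enlarged.

## 4 Preliminary results: jobs along a random walk

Run the search on the unconditional tree. List the nodes in order of expansion, job by job, and let $X_t+1$ be the number of children of the $t$-th node. Each node is chosen using only the degrees of earlier nodes. So, after extending the sequence beyond time $N$ by independent copies, the $X_t$ are i.i.d. and distributed as $\xi-1$. Let $S_0=0$ and $S_t=X_1+\dots+X_t$. Then $N$ is the first time at which $S_t=-1$.

A job that starts at time $t$ holds $1+S_{t+k}-S_t$ unexpanded nodes after $k$ steps. With budget $b$, its length is therefore
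$$
\ell(t)=\min\big(b,\ \inf\{k\ge1:S_{t+k}<S_t\}\big).
$$
The *chain* $\mathcal C(u)$ is the orbit of $u$ under $t\mapsto t+\ell(t)$, including $u$. The jobs start at the points of $\mathcal C(0)\cap[0,N)$. The gaps $L_1,L_2,\dots$ of $\mathcal C(0)$ are independent copies of $L=\min(N,b)$, and we put $\tau_r=L_1+\dots+L_r$.

For the rest of this section and in Section 5 we assume Condition A. The letters $C,c$ denote positive constants that depend only on $\xi$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. We often write $\mu,\nu$ for $\mu_b,\nu_b$.

We use two classical facts. The first is the cycle lemma: if $r$ integers, each at least $-1$, have sum $-1$, then exactly one of their $r$ rotations has partial sums that first reach $-1$ at step $r$. Its extension to forests gives, for a sum $N^{(j)}$ of $j$ independent copies of $N$,
$$
\mathbf P\{N^{(j)}=m\}=\frac jm\,p_m(-j),\qquad\text{where } p_m(y)=\mathbf P\{S_m=y\} \tag{5}
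$$
(Dwass, 1969; Janson, 2012, Section 15). The second is that $S_m/a_m\to Y$ in distribution, with Gnedenko's local limit theorem (Ibragimov and Linnik, 1971, Theorem 4.2.1):
$$
\sup_{y\equiv-m\ (\mathrm{mod}\ d)}\big|a_mp_m(y)-d\,g(y/a_m)\big|\to0. \tag{6}
$$
In particular, $p_m(y)\le C/a_m$ for all $m\ge1$ and all $y$.

**Lemma 1.** *For all integers $1\le m\le m'$ and all $\theta\ge1$,*
$$
m\,\psi(\theta/a_m)\le C\theta^2,\qquad c\sqrt{m'/m}\le a_{m'}/a_m\le m'/m, \tag{7}
$$
*and $c$ may be replaced by $1-o(1)$ as $m\to\infty$. Also $n/a_n^2\to1/\sigma^2$, and*
$$
\mathbf P\{N=n\}\sim\frac{dg_0}{na_n},\quad
\mathbf P\{N>b\}\sim\frac{\alpha g_0}{a_b},\quad
\mu_b\sim\frac{\alpha^2g_0}{\alpha-1}\,\frac b{a_b},\quad
\nu_b\sim\frac{2\alpha-2}{2\alpha-1}\,b\mu_b \tag{8}
$$
*as $n,b\to\infty$. Hence $\mu_b\asymp b/a_b$ for $b\ge1$, and $\nu_b\asymp b\mu_b$ for $b\ge2$.*

*Proof.* Let $\kappa(\lambda)=\mathbf E\{e^{-\lambda\xi}-1+\lambda\xi\}$. Since $(e^{-u}-1+u)/u^2$ is decreasing, so is $\kappa(\lambda)/\lambda^2$, and its limit at $0$ is $(1+\sigma^2)/2$. From $\psi=\lambda+\log(1-\lambda+\kappa)$ we get $\psi\le\kappa$ everywhere, and $\psi=\kappa-(1+o(1))\lambda^2/2$ as $\lambda\to0$. Thus $\psi/\lambda^2\to\sigma^2/2$, which gives the limit of $n/a_n^2$. Also, $\psi/\kappa$ has a positive limit at $0$. It follows that
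$$
\psi(\theta\lambda)\le C\theta^2\psi(\lambda)\qquad(\theta\ge1,\ \lambda\le1/a_1),
$$
with $1+o(1)$ in place of $C$ if $\theta\lambda\to0$. Taking $\lambda=1/a_m$ gives the first bound in (7). Taking $\lambda=1/a_{m'}$ and $\theta=a_{m'}/a_m$ gives the second. The third holds because $\psi(\lambda)/\lambda$ is increasing.

The first relation in (8) follows from (5) and (6). The others follow by Karamata's theorem on sums of regularly varying sequences, using $\mu_b=\sum_{0\le t<b}\mathbf P\{N>t\}$, $\mathbf EL^2=\sum_{0\le t<b}(2t+1)\mathbf P\{N>t\}$ and $\mu_b=o(b)$. $\square$

**Lemma 2.** *For all $j,m\ge1$,*
$$
\mathbf P\{N^{(j)}=m\}\le\frac{Cj}{ma_m}\,e^{-j/(2a_m)}\le\frac Cm. \tag{9}
$$
*For fixed $\delta>0$, the quantity $n\mathbf P\{N^{(j)}=m\}$ is bounded over $j\ge\delta a_n$ and $m\le n$. It tends to $0$, uniformly in such $j$, if $m=o(n)$. It tends to $d\,f_x(t)$ if $j/a_n\to x>0$, $m/n\to t$ and $m\equiv j\pmod d$.*

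*Proof.* The case $m=1$ of (9) is trivial. For $m\ge2$, split the steps into two groups of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. If $S_m=-j$, one group has sum at most $-j/2$. By Chernoff's bound and (1), this has probability at most $e^{1/\alpha}e^{-j/(2a_m)}$ for each group. The other group then has the required sum with probability at most $C/a_m$. Now (9) follows from (5).

Put $z=j/a_m$. If $j\ge\delta a_n$, then $z\ge c\delta\sqrt{n/m}$ by (7), so
$$
n\mathbf P\{N^{(j)}=m\}\le C\delta^{-2}z^3e^{-z/2}.
$$
This proves the next two claims, and the last claim for $t\le0$. For $t>0$, use (5) and (6). $\square$

Next we count the points of a chain and measure the effect of its starting point. For $m\ge1$ let
$$
J_m=|\mathcal C(0)\cap[0,m)|=\min\{r:\tau_r\ge m\},\qquad
\Delta_m=\max_{0\le u<b}\big|\,|\mathcal C(u)\cap[0,m)|-J_m\big|.
$$
Both are functions of $X_1,\dots,X_m$.

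**Lemma 3.** *For all $m,b\ge1$ and $x\ge0$, with $k=\lceil m/b\rceil$,*
$$
\mathbf P\{\Delta_m\ge xa_b\}\le Ce^{-cx}, \tag{10}
$$
$$
\mathbf P\big\{|J_m-m/\mu|+\Delta_m\ge xa_b\sqrt k\big\}\le Ce^{-cx^2}. \tag{11}
$$

*Proof.* Divide time into blocks $I_j=[(j-1)b,jb)$, and define the i.i.d. variables
$$
D_j=1+\max\{S_u-S_v:\ u\le v,\ u,v\in I_j\}.
$$
Consecutive points of a chain that lie in the same block are less than $b$ apart, so the walk drops by one between them. Hence every chain has at most $D_j$ points in $I_j$.

Let $G_v=\max_{0\le u\le v}(S_u-S_v)$. Since $G_{v+1}\ge G_v-X_{v+1}$, the process $e^{\lambda G_v/2}$ is a submartingale for $\lambda\ge0$. So is $e^{-\lambda S_v/2}$. By time reversal, $G_b$ is distributed as $\max_{v\le b}(-S_v)$. Two applications of Doob's $L^2$ inequality give
$$
\mathbf Ee^{\lambda(D_1-1)}\le4\,\mathbf Ee^{\lambda G_b}\le16\,e^{b\psi(\lambda)}.
$$
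Take $\lambda=\theta/a_b$ and use (7). There is then a constant $K$ such that
$$
\mathbf P\{D_1+\dots+D_i\ge ya_b\}\le e^{Ki\theta^2-\theta y}\qquad(\theta\ge1). \tag{12}
$$

We now show that chains merge. Let $\mathcal E_j$ be the event that $\min_{I_{2j}}S<\min_{I_{2j-1}}S$. These events are independent and equally likely, and their probability is positive for each $b$. By (12) and the tightness of $S_{b-1}/a_b$, there is a constant $K'$ such that $S_{b-1}-\min_{I_1}S\le K'a_b$ with probability at least $1/2$. Independently of this, $S_{2b-1}-S_{b-1}<-K'a_b$ with probability tending to $\mathbf P\{Y<-K'\}>0$. So $\mathbf P\{\mathcal E_j\}\ge p$ for some $p>0$ that does not depend on $b$.

On $\mathcal E_j$, let $t\in I_{2j}$ be the first time at which $S$ attains its minimum over $I_{2j-1}\cup I_{2j}$. Then $S_t<S_u$ for $t-b\le u<t$. Consider any chain started before $t$, and let $u$ be its last point before $t$. We have $u\ge t-b$, so $S_t<S_u$ and $u+\ell(u)\le t$. By the choice of $u$, equality holds. Thus all these chains contain $t$ and agree from $t$ on.

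Consequently, $\Delta_m\le D_1+\dots+D_{2i}$ on $\mathcal E_1\cup\dots\cup\mathcal E_i$. With $i=\lfloor x/(4K)\rfloor$ and $\theta=1$, we get
$$
\mathbf P\{\Delta_m\ge xa_b\}\le(1-p)^i+e^{-x/2},
$$
which proves (10).

For (11), first let $x\ge K''\sqrt k$, where $K''$ is a large constant. Both $J_m$ and $\Delta_m$ are at most $D_1+\dots+D_k$, and $m/\mu\le Cka_b$. So the event in (11) implies $D_1+\dots+D_k\ge xa_b\sqrt k/4$. By (12) with $\theta=x/(8K\sqrt k)\ge1$, its probability is at most $e^{-x^2/(64K)}$.

Now let $x<K''\sqrt k$ and $z=xa_b\sqrt k/2$. By (10),
$$
\mathbf P\{\Delta_m\ge z\}\le Ce^{-cx\sqrt k}\le Ce^{-cx^2/K''}.
$$
Bounded $x$ can be absorbed in $C$, so we may assume $z\ge2$. If $J_m\ge m/\mu+z$, then $\tau_r\le r\mu-z\mu/2$ for $r=\lceil m/\mu+z\rceil-1$. If $J_m\le m/\mu-z$, then $\tau_r\ge r\mu+z\mu$ for $r=\lfloor m/\mu-z\rfloor$. Here $z\mu\asymp xb\sqrt k\le Ckb$, so in both cases $\operatorname{Var}\tau_r\le rb\mu\le Ckb^2$. The summands are at most $b$, and Bernstein's inequality bounds each probability by $e^{-cx^2}$. $\square$

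We pass to the conditional tree through a bridge. Comparing part of a bridge with the free walk is a standard device; see Le Gall (2010) and Kortchemski (2012). Addario-Berry, Devroye and Janson (2013) use the bridge to obtain sub-Gaussian bounds for height and width. Let $\mathbf P^\circ$ denote conditioning on $S_n=-1$. For $0<m<n$, let $J'_{n-m}$ and $\Delta'_{n-m}$ be the variables $J_{n-m}$ and $\Delta_{n-m}$ computed from $X_{m+1},\dots,X_n$.

**Lemma 4.** *Under $\mathbf P^\circ$ one can define a copy of $R_n$ such that, for all $0<m<n$,*
$$
|R_n-J_m-J'_{n-m}|\le\Delta_m+\Delta'_{n-m}. \tag{13}
$$
*If $F\ge0$ is a function of $X_1,\dots,X_m$, then*
$$
\mathbf E^\circ F=\mathbf E\left\{F\,\frac{p_{n-m}(-1-S_m)}{p_n(-1)}\right\}\le\frac{Cn}{n-m}\,\mathbf EF. \tag{14}
$$
*The same bound holds for functions of the last $m$ steps.*

*Proof.* Extend $X_1,\dots,X_n$ periodically in both directions, so that $S_{t+n}=S_t-1$. Let $t^*\in\{1,\dots,n\}$ be the first time at which $S$ attains its minimum on $[0,n]$. By the cycle lemma, the $n$ steps following time $t^*-n$ are distributed as $X_1,\dots,X_n$ given $N=n$. The chain $\mathcal C(t^*-n)$ therefore contains $t^*$, and its number of points before $t^*$ is a copy of $R_n$.

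This chain repeats with period $n$, so it also has $R_n$ points in $[0,n)$. Its gaps are at most $b$, so it meets both $[0,b)$ and $[m,m+b)$. This gives (13).

The identity in (14) is the Markov property, and the bound follows from (6) and (7). The last claim holds because the steps are exchangeable under $\mathbf P^\circ$. $\square$

The remaining two lemmas prepare the central limit theorem. For $2\le b=o(n)$ put
$$
s_n^2=\frac{n\nu}{\mu^3},\qquad \rho_n=\frac{n(b-\mu)}{s_n\mu^2a_n}.
$$
Then $v_n^2=s_n^2(1-\rho_n^2)$ and $s_n\asymp\sqrt{nb}/\mu\asymp a_b\sqrt{n/b}$. A factor such as $1-\rho_n^2$ is typical of conditional limit theorems; see Holst (1981).

**Lemma 5.** *If $2\le b=o(n)$, then $\limsup\rho_n<1$. If also $\alpha<2$, then $\rho_n\to0$.*

*Proof.* We have $\rho_n^2=n(b-\mu)^2/(a_n^2\mu\nu)$. By passing to subsequences, we may assume that $b\to\infty$ or that $b$ is constant.

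If $b\to\infty$, then (8) gives
$$
\rho_n^2\sim C_\alpha\,\frac{a_b^2/b}{a_n^2/n},\qquad\text{with } C_2=\frac{3\pi}{16}<1.
$$
The ratio is at most $1+o(1)$ by Lemma 1. For $\alpha<2$ it tends to $0$, since $a_n^2/n$ is regularly varying with positive index.

If $b$ is constant and $\sigma^2=\infty$, then $\rho_n\to0$ because $n/a_n^2\to0$. Finally, let $b$ be constant and $\sigma^2<\infty$. Wald's identities give $\mathbf ES_L=0$ and $\mathbf ES_L^2=\sigma^2\mu$. From $(b-L)(S_L+1)=0$ we get $\mathbf E\{LS_L\}=b-\mu$. Hence $\rho_n$ tends to the correlation of $L$ and $S_L$.

Choose $i\ge2$ with $\mathbf P\{\xi=i\}>0$. The pair $(L,S_L)$ takes each of the values
$$
(1,-1),\qquad (b,\,(b-1)(i-1)-1),\qquad (b,\,b(i-1))
$$
with positive probability. These points are not collinear, so the correlation is less than $1$. $\square$

**Lemma 6.** *Let $2\le b=o(n)$, $\rho_n\to\rho$, and $m=\lfloor tn\rfloor$ with $0<t<1$ fixed. Let $Y_t=t^{1/\alpha}Y$, and let $\zeta$ be an independent standard normal variable. Under $\mathbf P$,*
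$$
\left(\frac{J_m-m/\mu}{s_n},\ \frac{S_m}{a_n}\right)\to\left(\sqrt{t(1-\rho^2)}\,\zeta-\rho Y_t,\ Y_t\right)\quad\text{in distribution.}
$$

*Proof.* Fix $\theta\ge0$ and put $\lambda=\theta/a_n$. Let $\tilde{\mathbf P}$ make the steps i.i.d. with
$$
\tilde{\mathbf P}\{X_1=y\}=e^{-\lambda y-\psi(\lambda)}\,\mathbf P\{X_1=y\}.
$$
Both $\lambda^2$ and $\psi(\lambda)$ are $O(1/n)$. So, uniformly for $1\le k<b$,
$$
\tilde{\mathbf P}\{N=k\}=e^{\lambda-k\psi(\lambda)}\,\mathbf P\{N=k\}=\big(1+\lambda+O(k/n)\big)\,\mathbf P\{N=k\}.
$$
For any function $F$, it follows that
$$
\tilde{\mathbf E}F(L)-\mathbf EF(L)=\sum_{k<b}\big(F(k)-F(b)\big)\big(\lambda+O(k/n)\big)\,\mathbf P\{N=k\}.
$$
Take $F(k)=k$ and $F(k)=(k-\mu)^2$, and use $\sum_{k<b}k\,\mathbf P\{N=k\}\le\mu$. Writing $\tilde\mu=\tilde{\mathbf E}L$, we obtain
$$
\tilde\mu=\mu-\lambda(b-\mu)+O(b\mu/n),\qquad
\tilde{\mathbf E}(L-\mu)^2=\nu+O(b^2\lambda+b^2\mu/n). \tag{15}
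$$
Now $b\lambda/\mu=O(a_b/a_n)\to0$. Hence $\tilde\mu\sim\mu$, and the variance of $L$ under $\tilde{\mathbf P}$ is asymptotic to $\nu$. Since $b/\mu=o(s_n)$, (15) also gives
$$
m/\tilde\mu-m/\mu=\big(t\theta\rho+o(1)\big)s_n.
$$

Fix $x\in\mathbb R$ and let $r=\lfloor m/\mu+xs_n\rfloor\sim tn/\mu$. Under $\tilde{\mathbf P}$, the variance of $\tau_r$ is asymptotic to $ts_n^2\mu^2$, which is of order $nb$. The summands are at most $b=o(\sqrt{nb})$, so Lindeberg's theorem applies. With $\Phi$ the normal distribution function,
$$
\tilde{\mathbf P}\{J_m\le r\}=\tilde{\mathbf P}\{\tau_r\ge m\}\to\Phi\left(\frac{x-t\theta\rho}{\sqrt t}\right).
$$
The event depends only on the first $m$ steps, and $m\psi(\lambda)\to t\theta^\alpha/\alpha$. Therefore
$$
\mathbf E\left\{e^{-\theta S_m/a_n};\ \frac{J_m-m/\mu}{s_n}\le x\right\}\to e^{t\theta^\alpha/\alpha}\,\Phi\left(\frac{x-t\theta\rho}{\sqrt t}\right).
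$$

The proposed limit has the same transform. If $\rho=0$, this follows from independence. Otherwise $\alpha=2$ by Lemma 5, and tilting by $e^{-\theta Y_t}$ shifts the mean of $Y_t$ to $-t\theta$.

The pairs in the lemma are tight, and $e^{-\theta S_m/a_n}$ is bounded in $L^2$. So every subsequential limit has this transform for all $x$ and all $\theta\ge0$. Uniqueness of Laplace transforms completes the proof. $\square$

## 5 Proof of Theorem 1

**Part (i).** The case $n=1$ is trivial. Otherwise take $m=\lfloor n/2\rfloor$ in (13):
$$
\Big|R_n-\frac n\mu\Big|\le\Big(\Big|J_m-\frac m\mu\Big|+\Delta_m\Big)+\Big(\Big|J'_{n-m}-\frac{n-m}\mu\Big|+\Delta'_{n-m}\Big).
$$
By (14), the tail of each bracket under $\mathbf P^\circ$ is at most $C$ times its tail under $\mathbf P$. Apply (11), in which $k\le2n/b$.

**Part (ii).** By passing to subsequences we may assume that $\rho_n\to\rho$, and $\rho<1$ by Lemma 5. Fix $t\in(1/2,1)$ and let $m=\lfloor tn\rfloor$. We always have $-1-S_m\equiv-(n-m)\pmod d$. So, by (6), the density in (14) equals
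$$
g_0^{-1}(1-t)^{-1/\alpha}\,g\big(-(1-t)^{-1/\alpha}S_m/a_n\big)+o(1),
$$
uniformly in $S_m$. The main term is a bounded continuous function of $S_m/a_n$. Hence Lemma 6 remains valid under $\mathbf P^\circ$, once the law of $Y_t$ is reweighted by this function.

If $\alpha=2$, the reweighted law is $\mathcal N(0,t(1-t))$. If $\alpha<2$, then $\rho=0$ and the reweighting does not affect the first coordinate. In both cases, under $\mathbf P^\circ$,
$$
\frac{J_m-m/\mu}{s_n}\to\mathcal N(0,\ t-\rho^2t^2).
$$

By (10) and (14), $\mathbf E^\circ\Delta_m\le Ca_b/(1-t)=o(s_n)$. By (11) and (14),
$$
\mathbf E^\circ\left\{\Big|J'_{n-m}-\frac{n-m}\mu\Big|+\Delta'_{n-m}\right\}\le Ca_b\sqrt{\lceil(n-m)/b\rceil},
$$
where $C$ does not depend on $t$. With (13), these bounds give
$$
\limsup_{n\to\infty}\ \frac1{s_n}\,\mathbf E^\circ\Big|\Big(R_n-\frac n\mu\Big)-\Big(J_m-\frac m\mu\Big)\Big|\le C\sqrt{1-t}.
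$$
Letting $t\to1$ shows that $(R_n-n/\mu)/s_n\to\mathcal N(0,1-\rho^2)$. This is the stated limit, since $v_n^2=s_n^2(1-\rho_n^2)$. Also $v_n\asymp a_b\sqrt{n/b}$ for large $n$, so part (i) gives uniform integrability of all powers.

The Corollary follows. For finite variance we have $a_b\asymp\sqrt b$. If also $b\to\infty$ and $b=o(n)$, then $s_n^2\sim\pi\sigma^2n/12$ by (8), and $\rho_n^2\to3\pi/16$.

**Part (iii).** In the free walk, let $\eta_i=1+S_{\tau_i}-S_{\tau_{i-1}}$ be the number of nodes returned by job $i$. The pairs $(L_i,\eta_i)$ are i.i.d., and $\eta_1>0$ exactly when $N>b$. Let $H_k$ be the sum of $k$ independent copies of $\eta_1$ conditioned on $N>b$. Let $q_j(m)$ be the probability that $j$ independent copies of $N$ are all at most $b$ and have sum $m$.

The search ends at the first $r$ for which $\sum_{i\le r}(\eta_i-1)=-1$. Apply the cycle lemma to the pairs $(L_i,\eta_i)$, and let $k$ count the jobs with $\eta_i>0$. For $b<n$ this gives
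$$
\mathbf P\{R_n=r\}=\sum_{1\le k\le n/b}\frac1r\binom rk\,\mathbf P\{N>b\}^k\,\mathbf P\{H_k=r-1\}\,\frac{q_{r-k}(n-kb)}{\mathbf P\{N=n\}}. \tag{16}
$$

We first find the limit of $H_k$. Optional stopping of the martingale $e^{-\lambda S_t-t\psi(\lambda)}$, which is bounded up to time $N$, gives $\mathbf Ee^{-\psi(\lambda)N}=e^{-\lambda}$. Given $N>b$ and $\eta_1=j$, the variable $N-b$ is distributed as $N^{(j)}$. Thus
$$
\mathbf E\{e^{-\lambda\eta_1}\mid N>b\}=\mathbf E\{e^{-\psi(\lambda)(N-b)}\mid N>b\}.
$$
By (8), $\mathbf P\{N>ub\mid N>b\}\to u^{-1/\alpha}$ for $u\ge1$. With $\lambda=\theta/a_b$, the right side therefore tends to (3). That transform is continuous at $0$ and asymptotic to $\theta^{-\alpha}$ at infinity, so $M$ is finite, positive and non-constant. We conclude that $H_k/a_n\to W_k$ in distribution.

We will twice use the following consequence of Skorokhod's representation theorem. Suppose that $U_n\to U$ in distribution, the functions $F_n$ are uniformly bounded, and $F_n(u_n)\to F(u)$ whenever $u_n\to u$ through possible values of $U_n$. Then $\mathbf EF_n(U_n)\to\mathbf EF(U)$.

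By inclusion–exclusion,
$$
q_j(m)=\sum_{i\ge0}(-1)^i\binom ji\sum_{n_1,\dots,n_i>b}\ \prod_{l=1}^i\mathbf P\{N=n_l\}\cdot\mathbf P\Big\{N^{(j-i)}=m-\sum_ln_l\Big\}.
$$
For $m\le n$, only $i\le n/b=O(1)$ contributes. By (8), the finite measures $a_n\mathbf P\{N/n\in\cdot,\ N>b\}$ converge weakly to $\Pi$. Lemma 2 now shows that
$$
n\,q_j(m)\to d\,h_x(t)\qquad\text{if } j/a_n\to x>0,\ \ m/n\to t,\ \ m\equiv j\ (\mathrm{mod}\ d).
$$
It also shows that $nq_j(m)$ is bounded while $j/a_n$ stays in a compact subset of $(0,\infty)$.

In (16) the congruence is automatic, since $H_k\equiv k(1-b)$ gives $r-k\equiv n-kb\pmod d$. Moreover, if $r/a_n\to x>0$, then
$$
\frac{a_n}r\binom rk\mathbf P\{N>b\}^k\to\frac{\omega^kx^{k-1}}{k!},\qquad na_n\mathbf P\{N=n\}\to dg_0.
$$
Multiply (16) by $\phi(r/a_n)$, sum over $r$, and view each term as an expectation over $H_k$. For continuous $\phi$ with compact support in $(0,\infty)$, we find that $\mathbf E\phi(R_n/a_n)$ converges to the right side of (4).

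It remains to show that no mass escapes. Part (i) rules out escape to infinity. Near zero, we use $R_n>\eta_1$. For any set $I$ of positive integers, conditioning on the first job gives
$$
\mathbf P\{\eta_1\in I\mid N=n\}\le\frac{\mathbf P\{N>b\}}{\mathbf P\{N=n\}}\,\sup_{j\in I}\mathbf P\{N^{(j)}=n-b\}. \tag{17}
$$
The first factor is $O(n)$. For $I=[1,\delta a_n]$, the bound is $O(\delta)$ by (9). So (4) defines a probability law on $(0,\infty)$, and $R_n/a_n\to Z_\beta$.

Each term of (4) defines a nonnegative measure, being a limit of such measures. Let $k$ be the largest integer below $1/\beta$. Then $0<1-k\beta\le\beta$, so $h_x(1-k\beta)=f_x(1-k\beta)>0$ for all $x>0$. The law of $W_k$ is thus absolutely continuous with respect to that of $Z_\beta$. Since $W_k$ is not constant, neither is $Z_\beta$.

**Part (iv).** By part (i), $\mathbf E|\mu_bR_n/n-1|\le C\sqrt{b/n}$, which proves sufficiency. If $b\ne o(n)$, pass to a subsequence on which $b/n\to\beta\in(0,1]$. Then $\mu_ba_n/n$ tends to a positive constant. For $\beta<1$, part (iii) shows that $\mu_bR_n/n$ has a non-constant limit.

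For $\beta=1$ and large $n$, only the first job can return nodes, so $R_n=1+\eta_1$. If $b=n$, then $\eta_1=0$. Otherwise $n-b=o(n)$, and (17) with Lemma 2 gives $\mathbf P\{\eta_1\ge\delta a_n\mid N=n\}\to0$ for every $\delta>0$. So $\mu_bR_n/n\to0$ in probability. $\square$

## 6 Proof of Theorem 2

Fix $n$ and a rule, and condition on the rule's independent randomness. Extend the rule arbitrarily to trees of other sizes. Run it on the free walk, using budget $1$ from time $N$ on. Let $\mathcal F_t$ be generated by $X_1,\dots,X_t$. Job $i$ starts at a stopping time $t_i$, and its budget $b_i$ is $\mathcal F_{t_i}$-measurable. Given $\mathcal F_{t_i}$, its length $L_i$ is distributed as $\min(N,b_i)$ for an independent copy of $N$.

For a deterministic interval $I=[s,s')$ and an integer $k\ge1$, put
$$
U=\sum_{t_i\in I}\min(L_i,k),\qquad V=\sum_{t_i\in I}\mu_{\min(b_i,k)}.
$$
Note that $V$ is $\mathcal F_{s'}$-measurable. We use an exponential supermartingale as in Freedman (1973). For real $u$, convexity gives
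$$
\mathbf E\{e^{u\min(L_i,k)/k}\mid\mathcal F_{t_i}\}\le\exp\big((e^u-1)\mu_{\min(b_i,k)}/k\big).
$$
Applying this to the jobs that start in $I$, one after another, we get
$$
\mathbf E\left\{\exp\Big(\frac{uU-(e^u-1)V}k\Big)\ \Big|\ \mathcal F_s\right\}\le1. \tag{18}
$$
Take $u=-\log(1+\epsilon)$ and $u=-\log(1-\epsilon)$. Both $\epsilon-\log(1+\epsilon)$ and $-\epsilon-\log(1-\epsilon)$ are at least $\epsilon^2/4$ for $0<\epsilon<1$. So, for $y>0$,
$$
\begin{aligned}
\mathbf P\{U\le y,\ V\ge(1+\epsilon)y\mid\mathcal F_s\}&\le e^{-\epsilon^2y/(4k)},\\
\mathbf P\{U\ge y,\ V\le(1-\epsilon)y\mid\mathcal F_s\}&\le e^{-\epsilon^2y/(4k)}.
\end{aligned} \tag{19}
$$

**Part (i).** Take $I=[0,n)$, $k=B$ and $y=n$. On $\{N=n\}$ we have $U=n$ and $V=\Lambda_n$. The probability in the theorem is therefore at most $2e^{-\epsilon^2n/(4B)}/\mathbf P\{N=n\}$.

Grafting one tree onto the last leaf of another shows that the sequence $\mathbf P\{N=jd+1\}$ is supermultiplicative in $j$. Its $j$-th root converges by Fekete's lemma, and the limit is $1$ because $\mathbf EN=\infty$. Hence $\mathbf P\{N=n\}=e^{-o(n)}$.

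**Part (ii).** After adjusting $C$, we may assume that $B$ is a power of two and that $n/B$ is large. Let $1\le k\le n/2$, and let $\mathcal E\in\mathcal F_{n-k}$ satisfy $\mathbf P\{\mathcal E\mid\mathcal F_k\}\le\delta$. By (9), $\mathbf P\{N=n\mid\mathcal F_{n-k}\}$ is at most $C/k$, and it vanishes unless $N>k$. With (7) and (8), this gives
$$
\mathbf P\{\mathcal E\mid N=n\}\le\frac{C\delta\,\mathbf P\{N>k\}}{k\,\mathbf P\{N=n\}}\le C\delta\,(n/k)^2. \tag{20}
$$

First take $I=[B,n-B)$ and $k=B$. Then $n-3B\le U\le n$ always holds. Choose $\epsilon^2=24(B/n)\log(n/B)$. By (19) and (20), the jobs that start in $I$ contribute between $(1-\epsilon)(n-3B)$ and $(1+\epsilon)n$ to $\Lambda_n$, except with conditional probability at most
$$
C(n/B)^2e^{-\epsilon^2n/(8B)}=CB/n.
$$

Next, for each power of two $k<B$, take $I=[k,2k)$ and $I=[n-2k,n-k)$. Here $U\le2k$, so (18) with $u=-1$ gives $\mathbf P\{V\ge xk\mid\mathcal F_k\}\le e^{2-x/2}$. By (20), $V\le6k\log(n/k)$ except with conditional probability $Ck/n$. These probabilities sum to at most $CB/n$.

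We have $\mu_{b_i}\le(\mu_B/\mu_k)\,\mu_{\min(b_i,k)}$, and Lemma 1 gives $k\mu_B/\mu_k\le C\sqrt{kB}$. Outside the exceptional events, the jobs that start in these intervals therefore contribute at most
$$
C\sum_{k=1,2,4,\dots,B/2}\sqrt{kB}\,\log(n/k)\le CB\log(n/B).
$$
The only remaining start times are $0$ and $n-1$, which contribute at most $2B$. Altogether, with conditional probability at least $1-CB/n$,
$$
|\Lambda_n-n|\le\epsilon n+CB\log(n/B)\le C\sqrt{nB\log(n/B)}.\qquad\square
$$

## 7 Examples and discussion

The constants $\mu_b$ and $\nu_b$ are finite sums that can be computed from (5). For uniform full binary trees and $b=2$, we have $\sigma^2=1$, $\mu_2=3/2$ and $\nu_2=1/4$. So $(R_n-2n/3)/\sqrt n$ is asymptotically normal with variance $2/81$.

With finite offspring variance, $b\to\infty$ and $b=o(n)$, the standard deviation of $R_n$ is asymptotically about $0.328\,\sigma\sqrt n$, whatever the growth rate of $b$. Raising the budget lowers the mean overhead but leaves its spread unchanged. The relative error of the estimate $n/\mu_b$ is of order $\sqrt{b/n}$.

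Heavy tails make the budget a weaker control. Under Condition A, with $b\to\infty$ and $b=o(n)$, multiplying the budget by a constant $K$ divides the number of jobs asymptotically by $K^{1-1/\alpha}$. The square root rule of Avis and Devroye is the case $\alpha=2$.

Theorem 2 limits what a master can gain by adapting. Under Condition A, any rule with ceiling $B=o(n)$ creates at least $(1-o(1))n/\mu_B$ jobs with high probability, and the constant budget $B$ attains this bound. Adaptive rules may still reduce the time that workers spend idle, which we have not analyzed.

## 8 References

L. Addario-Berry, L. Devroye and S. Janson, "Sub-Gaussian tail bounds for the width and height of conditioned Galton–Watson trees," *Annals of Probability*, vol. 41, pp. 1072–1087, 2013.

D. Avis and L. Devroye, "An analysis of budgeted parallel search on conditional Galton–Watson trees," *Algorithmica*, vol. 82, pp. 1329–1345, 2020. Also arXiv:1703.10731, 2017.

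D. Avis and C. Jordan, "mplrs: a scalable parallel vertex/facet enumeration code," *Mathematical Programming Computation*, vol. 10, pp. 267–302, 2018.

D. Avis and C. Jordan, "mts: a light framework for parallelizing tree search codes," *Optimization Methods and Software*, vol. 36, pp. 279–300, 2021.

N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, Cambridge, 1987.

M. Dwass, "The total progeny in a branching process and a related random walk," *Journal of Applied Probability*, vol. 6, pp. 682–686, 1969.

D. Freedman, "Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product," *Annals of Probability*, vol. 1, pp. 910–925, 1973.

L. Holst, "Some conditional limit theorems in exponential families," *Annals of Probability*, vol. 9, pp. 818–830, 1981.

I. A. Ibragimov and Yu. V. Linnik, *Independent and Stationary Sequences of Random Variables*, Wolters-Noordhoff, Groningen, 1971.

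S. Janson, "Simply generated trees, conditioned Galton–Watson trees, random allocations and condensation," *Probability Surveys*, vol. 9, pp. 103–252, 2012.

S. Janson, "Asymptotic normality of fringe subtrees and additive functionals in conditioned Galton–Watson trees," *Random Structures and Algorithms*, vol. 48, pp. 57–101, 2016.

I. Kortchemski, "Invariance principles for Galton–Watson trees conditioned on the number of leaves," *Stochastic Processes and their Applications*, vol. 122, pp. 3126–3172, 2012.

J.-F. Le Gall, "Itô's excursion theory and random trees," *Stochastic Processes and their Applications*, vol. 120, pp. 721–749, 2010.

D. Ralaivaosaona, M. Šileikis and S. Wagner, "A central limit theorem for almost local additive tree functionals," *Algorithmica*, vol. 82, pp. 642–679, 2020.

P. Thévenin, "Vertices with fixed outdegrees in large Galton–Watson trees," *Electronic Journal of Probability*, vol. 25, 2020. Also arXiv:1812.07365.
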